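# Necessity of Symmetry in the Combinatorial Theory of Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Training and testing objects are selected from a fixed data set according to an arbitrary probability distribution, called a sampling scheme. The worst-case error under the scheme, over all learning problems with a given leave-one-out learning curve, is found exactly. It equals the mean value of the curve on the best subsample in which the testing object occupies a uniformly random place. Consequently, a sequence of schemes preserves the learnability of all problems if and only if it contains exchangeable subsamples of growing size. Explicit formulas are obtained for grouped data and for sampling with unequal probabilities. Binary families of finite VC-dimension are shown to need less symmetry. Finally, a problem with at most one leave-one-out error is constructed for which every correct method has a superpolynomial local growth function.

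*Keywords:* computational learning theory, cross-validation, sampling scheme, exchangeability, minimax error, local growth function.

Vorontsov [1] showed that generalization bounds can be proved for a data set that is not random at all. His argument has two ingredients. The quality functional is symmetric under permutations of the objects, and the learning method uses only a small local family of algorithms. The first ingredient takes the place of independence, and the second takes the place of uniform convergence.

This leaves open whether either ingredient is necessary. Data are often split by time, by source, by location, or with unequal probabilities, and then the functional is not symmetric. One might hope that some weaker property of the splits would still support a general theory of learning. The main result of this paper is that no such property exists: in the worst case, a way of splitting the data is worth exactly as much as the symmetric subsample that can be extracted from it. Polynomial localization, in contrast, is not necessary for learning.

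Sampling schemes are defined in Section 1, and earlier work is discussed in Section 2. Symmetric subsamples are introduced in Section 3. The exact bound is proved in Section 4, and the learnability criterion in Section 5. Several common schemes are evaluated in Section 6. Section 7 treats binary families of finite VC-dimension, and Section 8 treats the local growth function.

## 1. LEARNING PROBLEMS AND SAMPLING SCHEMES

A *problem* $\mathfrak P$ consists of an object space $X$, an output space $Y$, a family $F$ of target functions $X\to Y$, and a loss $I:Y\times Y\to[0,1]$ with $I(y,y)=0$. To avoid questions of measurability, $X$ and $Y$ are at most countable. In a *classification problem*, $I(y,y')=[y\ne y']$, and the number of classes is unrestricted.

A data set $X^L$ is a list of examples $(x_j,y_j)$, $j\in[L]=\{1,\dots,L\}$, with repetitions allowed. It is *admissible* if some $f\in F$ satisfies $f(x_j)=y_j$ for all $j$. As in [1], a *symmetric method* maps an unordered list of examples to an algorithm $X\to Y$.

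**Definition 1.** A *budget* is a sequence $1=b(1)\le b(2)\le\dots$, with $b(0)=0$. A problem *has budget $b$* if there is a symmetric method $\mu$ such that, for every $m$ and every admissible $X^m$,

$$\sum_{i=1}^m I\bigl(\mu(X^m_{-i})(x_i),\,y_i\bigr)\le b(m). \tag{1.1}$$

Here $X^m_{-i}$ is the list without its $i$th example.

Thus, $b(m)/m$ bounds the leave-one-out learning curve. We write $b_d(m)=\min(m,d)$ for integers $d\ge1$. Every binary family of VC-dimension at most $d$ has budget $b_d$ [2].

**Definition 2.** A *trial* is a pair $e=(S,i)$, where $S\subset[L]$ is the set of training indices and $i\in[L]\setminus S$ is the testing index. A *sampling scheme* is a probability distribution $p$ on trials. Its support is denoted by $\mathcal T$.

Any distribution on partitions into a training and a testing part gives a scheme: choose $i$ uniformly from the testing part.

A *method for the scheme* receives $(S,i)$, the examples $(x_j,y_j)_{j\in S}$, and the object $x_i$. It returns an answer $\hat y$. It may be randomized and may depend on $p$ and $\mathfrak P$. Its quality functional and the minimax error are

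$$Q_p(\mu,X^L)=\mathsf E\,I(\hat y,y_i),\qquad R(p,\mathfrak P)=\inf_\mu\ \sup_{X^L\text{ admissible}}Q_p(\mu,X^L).$$

For the uniform distribution on partitions with $l$ training objects, $Q_p$ is the complete cross-validation functional of [1].

The indices represent known circumstances of data collection, such as time, source, or sampling weight. Our upper bounds use them. The lower bounds also apply to methods that ignore them.

## 2. KNOWN RESULTS ON LEARNING WITHOUT INDEPENDENCE

The bound of [1] on the fraction of partitions with large overfitting is the product of the local growth function and a hypergeometric factor. Taking expectations turns it into a bound for independent, identically distributed (i.i.d.) data. This is called the correspondence principle.

Many results for dependent data work by reduction to the independent or exchangeable case. Examples are independent blocks for mixing processes [3], fractional covers of dependency graphs [4], and weighted exchangeability under covariate shift [5]. These techniques give sufficient conditions. The easy half of Theorem 3 below is a reduction of the same kind.

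The known characterizations concern other questions. Hanneke [6] describes the processes that admit universal consistency, without uniform rates. Dawid and Tewari [7] describe the families learnable under all processes. Blanchard, Shetty, and Rakhlin [8] study the constraints on an online adversary under which VC families are learnable. Larsen, Pabbaraju, and Shetty [9] show that the known optimal methods deteriorate when exchangeability is broken.

The model of arbitrary data and a known random split was used for mean estimation by Chen, Valiant, and Valiant [10]. We know of no earlier characterization of the schemes that preserve learnability, and of no exact error bound for an arbitrary scheme.

## 3. SYMMETRIC SUBSAMPLES

**Definition 3.** A *symmetric subsample* of $p$ is a random set $U$, defined jointly with a trial $(S,i)\sim p$, such that $i\in U\subseteq S\cup\{i\}$ and the conditional distribution of $i$ given $U$ is uniform on $U$. The *value* of the scheme for the budget $b$ is

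$$V(p,b)=\min_U\ \mathsf E\,\frac{b(|U|)}{|U|}.$$

The trivial subsample $U=\{i\}$ always exists, so $V\le1$.

**Definition 4.** A *simplex* is a nonempty set of trials $(S_1,i_1),\dots,(S_m,i_m)\in\mathcal T$ such that $i_a\in S_{a'}$ whenever $a\ne a'$. The largest probability of a subset of $\mathcal T$ containing no simplex of size $d+1$ is denoted by $\alpha_d(p)$. A weight $w:\mathcal T\to[0,1]$ is *feasible* for $b$ if $\sum_{e\in K}w(e)\le b(|K|)$ for every simplex $K$.

The testing indices of a simplex are distinct, and on these indices its trials form a leave-one-out experiment. The quantities $\alpha_1$ and $V(p,b_1)$ are weighted versions of the independence number and the fractional clique cover number of a graph. Similar quantities occur in index coding [11].

**Lemma 1.** *For every scheme and budget,*

$$V(p,b)=\max\{\mathsf E\,w(e):\ w\text{ is feasible for }b\}. \tag{3.1}$$

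*Moreover,*

$$V(p,b_1)\le\sum_{d\ge1}\frac{\alpha_d(p)}{d(d+1)}. \tag{3.2}$$

**Proof.** Let $w$ be feasible. For $i\in U\subseteq[L]$, define

$$\bar w(U,i)=\max\{w(S,i):\ (S,i)\in\mathcal T,\ U\setminus\{i\}\subseteq S\},$$

where the maximum of the empty set is zero. Choose a maximizing trial for each $i\in U$ that has one. The chosen trials, if any, form a simplex of size at most $|U|$. Since $b$ is nondecreasing,

$$\sum_{i\in U}\bar w(U,i)\le b(|U|). \tag{3.3}$$

For any symmetric subsample, conditioning on $U$ now gives

$$\mathsf E\,w(S,i)\le\mathsf E\,\bar w(U,i)\le\mathsf E\,\frac{b(|U|)}{|U|}.$$

Conversely, the constraints $w\le1$ are those of the one-element simplices. By linear programming duality, the maximum in (3.1) equals the minimum of $\sum_Kq_Kb(|K|)$ over numbers $q_K\ge0$ such that

$$\sum_{K\ni e}q_K\ge p(e)\quad\text{for all }e\in\mathcal T.$$

If the inequality for $e$ is strict, move weight from simplices $K\ni e$ to $K\setminus\{e\}$, discarding empty sets. This does not increase the cost or affect the other constraints. Hence all constraints may be assumed to be equalities, and then $\sum_K|K|q_K=1$.

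Choose $K$ with probability $|K|q_K$, choose a trial uniformly from $K$, and let $U$ be the set of testing indices of $K$. The trial has distribution $p$, and $U$ is a symmetric subsample of cost $\sum_Kq_Kb(|K|)$. This proves (3.1).

If $w$ is feasible for $b_1$, then the set $\{w>1/(d+1)\}$ contains no simplex of size $d+1$. Therefore $\mathsf P\{w>t\}\le\alpha_d$ for $1/(d+1)\le t\le1/d$. Integration over $t$ gives (3.2). This proves the lemma.

## 4. THE EXACT BOUND FOR AN ARBITRARY SCHEME

Every feasible weight is the error profile of some learning problem. To show this, we let each group of objects jointly carry a hint about its own outputs, while an incomplete group learns nothing from its parts of that hint.

Two known devices are used. The first is additive secret sharing for general access structures [12, 13]; see [14] for partial disclosure of a secret. The second is the use of output values that name the target function, as in [15, 16].

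**Lemma 2.** *Let $w$ be feasible for $b$ and take values that are multiples of $1/M$, and let $g\ge2$ be an integer. There are a finite problem with budget $b$ and a random admissible data set $X^L$ such that, in each trial $e\in\mathcal T$, every method has expected loss at least $(1-1/g)\,w(e)$. If $M=1$, this is a classification problem.*

**Proof.** *Construction.* Take vectors $y_1,\dots,y_L\in\mathbb Z_g^M$. For each nonempty $U\subseteq[L]$, define the *hint* $h_U$ in the group $G_U=(\mathbb Z_g^M)^U$. Its component with index $i\in U$ is $y_i$ with the first $M\bar w(U,i)$ coordinates replaced by zeros. Take *shares* $\sigma_{U,j}\in G_U$, $j\in U$, such that

$$\sum_{j\in U}\sigma_{U,j}=h_U.$$

A choice $\omega$ of all the vectors and shares is called a *state*. Let $\Omega$ be the finite set of states.

The space $X$ consists of all tuples $(j,(\sigma_U)_{U\ni j})$ with $j\in[L]$ and $\sigma_U\in G_U$. The *own objects* of a state $\omega$ are

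$$x_j(\omega)=\bigl(j,(\sigma_{U,j})_{U\ni j}\bigr),\qquad j\in[L].$$

Let $Y$ be the disjoint union of $\mathbb Z_g^M$ and $\Omega$. The loss between two vectors is the fraction of coordinates in which they differ. For all other pairs it is $[y\ne y']$. The family $F$ consists of the functions

$$f_\omega(x)=\begin{cases}y_j,&x=x_j(\omega),\\ \omega,&x\text{ is not an own object of }\omega.\end{cases}$$

*The budget.* Define a symmetric method that answers at $x$ by the first applicable rule below.

1. If a training output is a state $\omega$, answer $f_\omega(x)$.
2. If $x$ is a training object, repeat its output.
3. Suppose that the distinct training objects and $x$ have pairwise different indices, forming a set $U$. Add their shares for $U$, and return the component of the sum that has the index of $x$.
4. Otherwise, return the zero vector.

Consider $m$ examples labeled by $f_\omega$. If at least two of them have output $\omega$, the sum (1.1) is zero. If exactly one does, only that example can be answered wrongly, and the sum is at most $1\le b(m)$.

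In the remaining case, all objects are own objects of $\omega$. Let $U$ be their set of indices. A repeated object incurs no loss. An unrepeated object with index $i$ is answered from $h_U$, with loss at most $\bar w(U,i)$. By (3.3), the total is at most $b(|U|)\le b(m)$.

*The lower bound.* Choose $y_1,\dots,y_L$ independently and uniformly. Then, independently for each $U$, choose the shares uniformly subject to their sum. The data set is $(x_j(\omega),y_j)_{j\in[L]}$.

Fix $(S,i)\in\mathcal T$. Let $u$ consist of the first $Mw(S,i)$ coordinates of $y_i$, and let $v$ consist of all other coordinates of all the vectors. The method sees the outputs indexed by $S$, which are functions of $v$, and the shares $\sigma_{U,j}$ with $j\in S\cup\{i\}$. Given $(u,v)$, the shares for different sets $U$ are independent. There are two cases.

- If $U\not\subseteq S\cup\{i\}$, at least one share is unseen. The visible shares are then independent and uniform.
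- If $U\subseteq S\cup\{i\}$, their distribution depends only on $h_U$. This hint is a function of $v$, because either $i\notin U$ or $\bar w(U,i)\ge w(S,i)$.

Thus, the conditional distribution of the method's input does not depend on $u$. Since $u$ is uniform and independent of $v$, it is independent of the answer. A vector answer misses each coordinate of $u$ with probability $1-1/g$, and an answer in $\Omega$ has loss 1. This proves the lemma.

Denote by $R_d(p)$ the supremum of $R(p,\mathfrak P)$ over classification problems with budget $b_d$.

**Theorem 3.** *For every sampling scheme $p$ and every budget $b$,*

$$\sup_{\mathfrak P\text{ with budget }b}R(p,\mathfrak P)=V(p,b). \tag{4.1}$$

*For classification problems,*

$$\alpha_d(p)\le R_d(p)\le V(p,b_d). \tag{4.2}$$

**Proof.** Take an optimal symmetric subsample and a method $\mu$ satisfying (1.1). Given $(S,i)$, draw $U$ from its conditional distribution, train $\mu$ on the examples indexed by $U\setminus\{i\}$, and apply the result to $x_i$. Given $U$, the index $i$ is uniform on $U$, so the expected loss is at most $b(|U|)/|U|$. This proves both upper bounds.

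For the lower bound in (4.1), round an optimal weight in (3.1) down to multiples of $1/M$. It remains feasible. The supremum over data sets is at least the average over the random data set of Lemma 2. Hence that problem has

$$R(p,\mathfrak P)\ge(1-1/g)\bigl(V(p,b)-1/M\bigr).$$

Let $g$ and $M$ tend to infinity.

For (4.2), the indicator of a set of trials with no simplex of size $d+1$ is feasible for $b_d$. Apply Lemma 2 with $M=1$ and let $g\to\infty$. This proves the theorem.

Thus, in the worst case, nothing is lost by discarding all training examples outside a symmetric subsample. No reweighting or aggregation of those examples gives a better guarantee.

For classification, the theorem determines the effective sample size of a scheme up to a logarithmic factor.

**Corollary 1.** *Let $n$ be a positive integer. If $p$ has a symmetric subsample with $\mathsf E\,|U|^{-1}\le1/n$, then $R_d(p)\le d/n$ for all $d$. Conversely, if $R_d(p)\le d/n$ for all $d$, then $p$ has a symmetric subsample with*

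$$\mathsf E\,|U|^{-1}\le\frac{1+\ln n}{n}.$$

**Proof.** The first assertion follows from (4.2). For the second, (4.2) gives $\alpha_d\le\min(1,d/n)$. Substitution into (3.2) gives $V(p,b_1)\le n^{-1}(1+1/2+\dots+1/n)$. This proves the corollary.

## 5. THE CONVERSE OF THE CORRESPONDENCE PRINCIPLE

A problem is *i.i.d.-learnable* if some method, trained on $m$ independent examples, has expected loss at most $\varepsilon(m)\to0$, uniformly over distributions on $X$ and targets in $F$. A problem with budget $b_d$ is i.i.d.-learnable with $\varepsilon(m)=d/(m+1)$, as is seen by taking expectations in (1.1).

**Theorem 4.** *Let $p_n$ be schemes on sets $[L_n]$. The following conditions are equivalent as $n\to\infty$.*

(i) *$R(p_n,\mathfrak P)\to0$ for every i.i.d.-learnable problem.*

(ii) *$R(p_n,\mathfrak P)\to0$ for every i.i.d.-learnable classification problem.*

(iii) *$\alpha_d(p_n)\to0$ for every $d$.*

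(iv) *There are symmetric subsamples $U_n$ of $p_n$ with $|U_n|\to\infty$ in probability.*

(v) *For every $m$, a trial $(S,i)\sim p_n$ can be coupled with a random distribution $P$ on $[L_n]$ and indices $j_1,\dots,j_m$ so that, given $P$, the indices $i,j_1,\dots,j_m$ are i.i.d. with distribution $P$, and $\mathsf P\{j_1,\dots,j_m\in S\}\to1$.*

**Proof.** Condition (ii) is a special case of (i).

Assume (ii) and fix $d$. For each $n$, apply Lemma 2 with $M=1$ and $g=2$ to the indicator of a set attaining $\alpha_d(p_n)$. Combine the resulting problems into one: take disjoint unions of their object spaces and of their sets of states, and let each $f_\omega$ equal $\omega$ on all objects other than its own.

The verification of the budget in Lemma 2 is unchanged. The combined problem $\mathfrak P$ therefore has budget $b_d$ and is i.i.d.-learnable. Since $R(p_n,\mathfrak P)\ge\alpha_d(p_n)/2$, condition (iii) follows.

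Under (iii), dominated convergence in (3.2) gives $V(p_n,b_1)\to0$. Thus $\mathsf E\,|U_n|^{-1}\to0$ for suitable subsamples, which is (iv).

Under (iv), let $P$ be uniform on $U_n$. Given $U_n$, draw $j_1,\dots,j_m$ from $P$, independently of each other and of the trial. These indices belong to $S$ unless one of them equals $i$. That event has probability at most $\mathsf E\min(1,m/|U_n|)\to0$. This gives (v).

Under (v), draw $j_1,\dots,j_m$ from their conditional distribution given the trial. If all of them belong to $S$, run the i.i.d. method on the corresponding examples; otherwise, answer arbitrarily. Conditioning on $P$ shows that the error is at most $\varepsilon(m)+o(1)$, uniformly over admissible data sets. Since $m$ is arbitrary, (i) follows. This proves the theorem.

The data in Theorem 4 are arbitrary, as in [1]. Nevertheless, every sequence of schemes that preserves learnability contains, with probability tending to one, a mixture of i.i.d. samples that includes the testing object.

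The conditions also suffice when no target fits the data. Suppose that $\varepsilon(m)$ bounds the expected excess of the i.i.d. loss over that of the best member of $F$, for all distributions on $X\times Y$. The last step of the proof then bounds the excess of $Q_{p_n}$ over $\inf_f\mathsf E\,I(f(x_i),y_i)$ by $\varepsilon(m)+o(1)$, because the mean of infima is at most the infimum of means.

For necessity, binary outputs suffice if targets may be partial functions in the sense of [17]. In the problem used above, declare $f_\omega$ undefined outside its own objects. Any $d+1$ distinct own objects of a state determine their hint. By (3.3), the hint fixes at least one of their outputs. Hence this partial family has VC-dimension at most $d$.

## 6. SOME SAMPLING SCHEMES REVISITED

In this section, the increments $\delta_m=b(m)-b(m-1)$ are assumed to be nonincreasing. This covers $b_d$ and the budgets $m^\gamma$ with $0<\gamma\le1$.

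**Lemma 5.** *Suppose that each trial is assigned a positive integer rank $\rho$ so that*

(a) *in every simplex, the $m$th smallest rank is at least $m$, for all $m$;*

(b) *for some symmetric subsample, the rank is uniform on $\{1,\dots,|U|\}$ given $U$.*

*Then $V(p,b)=\mathsf E\,\delta_\rho$ and $R_d(p)=\mathsf P\{\rho\le d\}$.*

**Proof.** By (a), the weight $w=\delta_\rho$ is feasible. By (b), its mean equals $\mathsf E\,b(|U|)/|U|$. Hence both the weight and the subsample are optimal. For $b=b_d$, the weight is the indicator of $\{\rho\le d\}$, a set with no simplex of size $d+1$. The two bounds in (4.2) therefore coincide. This proves the lemma.

**1.** Suppose that all simplices have size at most $m$ and that there is a symmetric subsample of constant size $m$. The constant weight $b(m)/m$ is feasible, since this ratio is nonincreasing. Hence $V=b(m)/m$.

For complete cross-validation, $m=l+1$. For forecasting, where the testing index exceeds all training indices, $m=1$ and $V=1$. For buffered leave-one-out on a cycle of length $L=mh$, the index $i$ is uniform and $S$ consists of the indices at distance at least $h$ from $i$. Here $U$ is the residue class of $i$ modulo $h$, and the scheme is worth $L/h-1$ training examples.

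**2.** Let the indices be divided into $N$ groups. The testing index falls in group $a$ with probability $q_a$, where $q_1\ge\dots\ge q_N>0$, and the training set consists of all other groups. Then

$$V(p,b)=\sum_{a=1}^Nq_a\delta_a,\qquad R_d(p)=\sum_{a\le\min(d,N)}q_a. \tag{6.1}$$

To see this, let the rank be the number $a$ of the testing group. A simplex uses each group at most once, so (a) holds. Put $q_{N+1}=0$ and choose $s\ge a$ with probability $(q_s-q_{s+1})/q_a$. Form $U$ from $i$ and one index from each of the other groups among the first $s$, drawn from the testing distribution within that group. The probability of $(U,i)$ is $q_s-q_{s+1}$ times the product of the within-group probabilities of the elements of $U$. It does not depend on $i\in U$, which gives (b).

The sizes of the groups do not appear in (6.1).

**3.** Consider a finite version of covariate shift. The testing index equals $i$ with probability $q_i$, and every other index $j$ enters $S$ independently with probability $\pi_j>0$. Number the indices so that the ratios $\lambda_j=q_j/\pi_j$ are nonincreasing, and put $\rho=1+|S\cap[i-1]|$. Then

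$$V(p,b)=\mathsf E\,\delta_\rho,\qquad R_d(p)=\mathsf P\{\text{fewer than }d\text{ training indices precede }i\}. \tag{6.2}$$

Condition (a) holds because the trial with the $m$th smallest testing index in a simplex has rank at least $m$. For (b), put $\lambda_{L+1}=0$, choose $s\ge i$ with probability $(\lambda_s-\lambda_{s+1})/\lambda_i$, and let $U=(S\cap[s])\cup\{i\}$. The probability of $(s,U,i)$ is

$$(\lambda_s-\lambda_{s+1})\prod_{j\in U}\pi_j\prod_{j\in[s]\setminus U}(1-\pi_j).$$

It does not depend on $i\in U$, and $\rho$ is the position of $i$ in $U$.

## 7. BINARY FAMILIES OF FINITE VC-DIMENSION

The problems of Lemma 2 have many classes or partially defined targets. For everywhere defined binary targets, a weaker form of the lower bound remains true.

**Definition 5.** A family $\mathcal C$ of subsets of $[L]$ has *breadth at most $d$* if there are no sets $C_0,\dots,C_d\in\mathcal C$ and indices $j_0,\dots,j_d$ such that $j_a\in C_{a'}$ exactly when $a\ne a'$. Let $\beta_d(p)$ be the maximum, over such families, of the probability that $S\subseteq C$ and $i\notin C$ for some $C\in\mathcal C$.

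**Theorem 6.** *For every scheme, there is a binary classification problem of VC-dimension at most $3d$ with $R(p,\mathfrak P)\ge\beta_d(p)/2$.*

**Proof.** Take an optimal family $\mathcal C$. Let $\mathcal G$ be the set of trials $e=(S_e,i_e)$ for which a suitable set $C_e\in\mathcal C$ exists, and fix these sets. For $z\in\{0,1\}^{\mathcal G}$, put

$$x_j(z)=\bigl(j,(z_e:\ j\notin C_e\cup\{i_e\})\bigr),\qquad y_j(z)=\sum_{e:\ i_e=j}z_e\pmod 2.$$

Let $f_z$ equal $y_j(z)$ at $x_j(z)$ and zero elsewhere. Changing the bit $z_e$ preserves the input of the method in trial $e$ and changes the required answer. For uniform $z$, the error in each trial of $\mathcal G$ is therefore $1/2$.

Suppose that $m$ objects are shattered. Some $f_z$ equals 1 on all of them, so they have the form $x_{j_1}(z),\dots,x_{j_m}(z)$. For each $a$, take $z'$ such that $f_{z'}$ vanishes at the $a$th object and at none of the others. Either $x_{j_a}$ or $y_{j_a}$ differs between $z$ and $z'$. In both cases, there is a trial $e$ with $z_e\ne z'_e$ and $j_a\notin C_e$. The other objects are the same for $z$ and $z'$, so their indices lie in $C_e\cup\{i_e\}$.

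Thus, $C_e$ omits $j_a$ and at most one other index $j_{a'}$. If it omits such an index, draw an arc from $a$ to $a'$. A directed graph with out-degrees at most one is 3-colorable. By the breadth condition, each color class has at most $d$ elements. Hence $m\le3d$. This proves the theorem.

In example 2 of Section 6, take the complements of the first $d$ groups. In example 3, take the sets $T\cup\{i+1,\dots,L\}$ with $T\subseteq[i-1]$ and $|T|<d$. The latter family has breadth at most $d$: in a forbidden configuration, the set with the largest $i$ would have $d$ elements in $T$. Thus, binary families of VC-dimension $3d$ attain at least half of $R_d(p)$ in (6.1) and (6.2).

However, the full necessity statement of Theorem 4 is false for these families.

**Theorem 7.** *Let $L\equiv3\pmod4$ be prime. In the scheme $p_L$, let $i$ be uniform modulo $L$, and let $S=S_i$ consist of the indices $j$ for which $j-i$ is a nonzero square. Then $R_1(p_L)=1$, whereas $R(p_L,\mathfrak P)\to0$ as $L\to\infty$ for every binary classification problem of finite VC-dimension.*

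**Proof.** Since $-1$ is not a square, there is no simplex of size two. Hence $R_1=1$ by (4.2).

We use the standard properties of the Paley tournament: $|S_i|=(L-1)/2$ and $|S_i\cap S_{i'}|=(L-3)/4$ for $i\ne i'$. Draw $J=(j_1,\dots,j_m)$ independently and uniformly from $S_i$. Select a member of $F$ consistent with these examples by a rule that depends on them alone. Let $B_J\subseteq[L]$ be its set of errors.

Below, expectations are taken with respect to independent uniform $i,j_1,\dots,j_m$. Relative to this distribution, the actual one has density

$$\varphi(i,J)=\prod_{s=1}^m\frac{2L}{L-1}[j_s\in S_i]\le3^m.$$

We have $\mathsf E_J\varphi(i,J)=1$ and $\mathsf E_J\varphi(i,J)^2\le3^m$. For $i\ne i'$,

$$\mathsf E_J\,\varphi(i,J)\varphi(i',J)=\left(\frac{L(L-3)}{(L-1)^2}\right)^m\le1.$$

Expanding the square gives, for every fixed set $B$,

$$\mathsf E_J\Bigl(\mathsf E_i\,(\varphi(i,J)-1)[i\in B]\Bigr)^2\le3^m/L.$$

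Let $d$ be the VC-dimension. By [18], there is a list of at most $(C/\eta)^d$ sets such that every error set differs from one of them in at most $\eta L$ indices, where $C$ is an absolute constant. Therefore, the error of the method is

$$\mathsf E\,\varphi(i,J)[i\in B_J]\le\mathsf E\,\frac{|B_J|}{L}+3^m\eta+(C/\eta)^d\sqrt{3^m/L}.$$

The first term is the error of a consistent algorithm trained on $m$ i.i.d. examples. It tends to zero with $m$, uniformly over data sets [19]. Choose $m$ large, then $\eta$ small, then $L$ large. This proves the theorem.

Thus, the finite VC-dimension of the whole family can ensure learning under a scheme whose only symmetric subsample is the trivial one.

## 8. LIMITS OF LOCALIZATION

For a symmetric method $\mu$ and a classification problem, the *local growth function* $\Delta_L^l(\mu,X^L)$ counts the distinct error vectors on $X^L$ of the algorithms trained on its subsets of size $l$ [1]. A method is *correct* if it makes no errors on any admissible training set.

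**Theorem 8.** *Every classification problem with budget $b_d$ has a correct method with $\Delta_L^l\le L^{O(d\log L)}$ on all admissible data sets. There is a classification problem with budget $b_1$ such that, for infinitely many $l$ and $L=2l$, every correct method satisfies*

$$\Delta_L^l(\mu,X^L)\ge L^{(\log L)^{1-o(1)}}$$

*on some admissible data set.*

The first assertion follows from the known construction of compression schemes by boosting [20]. For the second, we use a theorem of Balodis, Ben-David, Göös, Jain, and Kothari [21]. Say that a set $B$ *separates* a pair $(A,S)$ if $S\subseteq B$ and $A\cap B=\varnothing$. Their lower bound for certifying that a clique and an independent set are disjoint implies the following statement:

(∗) For infinitely many $n$, there is a graph on $n$ vertices in which at least $\exp((\log n)^{2-o(1)})$ sets are needed to separate all disjoint pairs $(J,K)$, where $J$ is an independent set and $K$ is a clique.

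The same theorem was used in [16, 17] to rule out bounded sample compression. Those results concern the outputs of a method over all targets. Here the error vectors are counted for one target and one data set.

**Proof.** For any distribution on a training set, the method of (1.1), applied to $3d$ independent examples, has expected error less than $1/3$. By the minimax theorem, some distribution on $3d$-tuples of training examples gives error probability at most $1/3$ at each training object. By Hoeffding's inequality, the plurality vote of some $\lceil18\ln(2l)\rceil$ of the resulting algorithms is correct on the whole training set. Counting the tuples proves the first assertion.

Call a pair $(A,S)$ of disjoint vertex sets in a tournament *directed* if all arcs between them go from $A$ to $S$. Let $s(N)$ be the least number such that, in every tournament on $N$ vertices, all directed pairs can be separated by $s(N)$ sets. This function is nondecreasing. We first show that

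$$s(n^2)^2\ge\exp\bigl((\log n)^{2-o(1)}\bigr) \tag{8.1}$$

for the values of $n$ in (∗).

Take the graph from (∗), and form a directed graph on the pairs $(u,v)$ with $1\le u<v\le n$. For distinct pairs, draw an arc $(u',v')\to(u,v)$ if $u,v'$ are equal or adjacent and $v,u'$ are equal or nonadjacent. Arcs in both directions would force $u=v'$ and $v=u'$, which is impossible. Complete this directed graph to a tournament.

For a disjoint independent set $J$ and clique $K$, the sets

$$A=\{(u,v):u\in J,\ v\in K\},\qquad S=\{(u,v):u\in K,\ v\in J\}$$

form a directed pair. It is separated by a member $B$ of a fixed list of at most $s(n^2)$ sets. Each $B$ defines a tournament on $[n]$: for $u<v$, put $v\to u$ if $(u,v)\in B$, and $u\to v$ otherwise. In this tournament, $(J,K)$ is directed, so it is separated by one of $s(n)$ sets depending only on $B$. Altogether, $s(n^2)s(n)$ sets separate all pairs $(J,K)$. This gives (8.1).

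Now take a tournament on $l=n^2$ vertices that requires $s(l)$ sets. Add $l$ new vertices, direct all arcs from old vertices to new ones, and orient the remaining arcs arbitrarily. Let $\mathcal T$ consist of all trials $(S,i)$ such that $|S|=l$ and $i\to j$ for every $j\in S$. There is no simplex of size two, so $w\equiv1$ is feasible for $b_1$.

Apply Lemma 2 with $M=1$ and $g>|\mathcal T|$. A fixed method succeeds in each trial with probability at most $1/g$. Hence there is an admissible data set on which it fails in every trial of $\mathcal T$.

Let $(A,S)$ be a directed pair of the original tournament. Extend $S$ to size $l$ by new vertices, and train on the resulting set. A correct method returns an algorithm that is right on $S$ and, by the choice of the data set, wrong on all of $A$. Thus, the sets of old vertices on which the trained algorithms are right separate all directed pairs. It follows that $\Delta_{2l}^l\ge s(l)$.

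Combine these problems over $n$ as in the proof of Theorem 4, and apply (8.1). This proves the theorem.

The method defined in Lemma 2 is correct, and its complete cross-validation error on this problem is at most $1/(l+1)$. Yet no correct method satisfies a bound $\Delta_L^l\le CL^h$ with fixed $C$ and $h$. Of the two ingredients of the combinatorial approach, symmetry is therefore necessary for a theory covering all learnable problems, while polynomial localization is not.

Two questions are not settled here. The first is the exact criterion for everywhere defined binary families, for which Theorems 4 and 6 give a sufficient condition and a lower bound. The second is the criterion for methods that are not told the indices of the objects. The conditions of Theorem 4 remain necessary for such methods, but our proof of sufficiency does not apply to them.
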